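# How Fast Can a Ferromagnetic Field Theory Learn a Probability Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose you are told which distribution will generate the data, and may design a field theory to learn it. How well can you do? Bialek, Callan and Strong computed error exponents for free fields and argued that they are universal. We prove a nonperturbative form of this claim for the exponent $1/(D+2)$ of first-order theories in a $D$-dimensional periodic box. Fix any positive, continuously differentiable, nonuniform target. Take any mixture of homogeneous ferromagnetic lattice theories with cubic symmetry, whatever their couplings and cutoffs. The relative entropy error of a draw from the posterior, summed over the first $N$ samples, is at least $cN^{D/(D+2)}$, where $c$ depends on the target alone. For each shift-invariant theory the same bound holds for the Bayes estimate. The exponent is sharp. In one dimension both bounds hold without ferromagnetism, for all symmetric nearest-neighbor chains on dyadic lattices, their mixtures, and their continuum limits.

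---

When we reconstruct a faint image from a few photons, or map a disease from a few cases, we assume that neighboring places are alike. There are endless ways to turn this assumption into a prior. We can penalize the square of a gradient or its absolute value, let the stiffness depend on the field, add a potential, or couple distant points. We can then average over all the constants we have introduced. With so much freedom, one expects that some choice will learn a very smooth distribution much faster than the simplest choice does. Is this true?

Let $x_1,x_2,\dots$ be drawn independently from a density $P$ on the unit torus in $D$ dimensions. **Throughout, $P$ is positive, continuously differentiable and not constant.** A prior $\Pi$ on densities $Q$ has correlation functions
$$Z_N(x_1,\dots,x_N)=\langle Q(x_1)\cdots Q(x_N)\rangle ,$$
and the Bayes estimate after $j$ samples is $Q_j(x)=Z_{j+1}(x_1,\dots,x_j,x)/Z_j(x_1,\dots,x_j)$. We measure errors by $\mathrm{KL}(P\|Q)=\int P\ln(P/Q)$. The accumulated error of the estimate, or redundancy, is
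$$R_N=\sum_{j=0}^{N-1}\mathbb E\,\mathrm{KL}(P\|Q_j)=\mathrm{KL}(P^N\|Z_N). \tag{1}$$
Let $e_j$ be the expected value of $\mathrm{KL}(P\|Q)$ when $Q$ is drawn from the posterior after $j$ samples, and put $G_N=\sum_{j<N}e_j$. Jensen's inequality gives
$$G_N\ \ge\ R_N\ \ge\ -2\ln a_N,\qquad a_N=\int\sqrt{Z_N\,P^N}. \tag{2}$$
By Cauchy–Schwarz, any set $\mathcal A$ of possible samples gives the bound
$$a_N\le P^N(\mathcal A^c)^{1/2}+Z_N(\mathcal A)^{1/2}. \tag{3}$$

Bialek, Callan and Strong [1] wrote $Q\propto e^{-\phi}$, took $\phi$ to be a free field with $\alpha$ derivatives in its action, and integrated over the scale of that action. For $2\alpha>D$ their semiclassical calculation gives errors in $\phi$ of order $N^{-\mu}$, with $\mu=\alpha/(2\alpha+D)$. At $\alpha=1$ this formula corresponds to an accumulated error $N^{D/(D+2)}$. They argued by power counting that many other priors share the same exponents.

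Nemenman and Bialek found that the one-dimensional free field does no better on smoother targets [2]. Rigorous lower bounds of this kind are known for Gaussian priors and for particular series priors with independent coefficients [3]. Minimax bounds apply to all priors, but they concern the worst target in a class [4]. Neither kind of result says what an interacting theory can do when it is tuned to one given target.

We show that, within two large classes of theories, such tuning cannot improve the exponent. In all our lower bounds, the positive constants $c,C$ and the thresholds for "large $N$" and "small $\varepsilon$" depend **only on $P$**. The theory may therefore depend on both $N$ and $P$.

We regularize on the lattice $\Lambda=(\mathbb Z/m\mathbb Z)^D$. A function on $\Lambda$ is identified with the step function that is constant on the cubes of side $1/m$ centered at the points $x/m$. Integrals, volumes and norms refer to the torus.

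We start in one dimension. A *chain* has $m=2,4,8,\dots$ sites, variables $s_x$ in an arbitrary $\sigma$-finite measure space, and weight $\prod_xT(s_x,s_{x+1})$. The kernel $T$ is nonnegative, symmetric, square integrable and nonzero. The density is $Q(x)\propto q(s_x)$, for any positive measurable function $q$. There may be any number of hidden fields, and no convexity is assumed.

**Theorem 1.** *Let $D=1$. Let the prior be any mixture of chains, or any limit in law of such mixtures for the weak topology on $Q$. Then for large $N$,*
$$a_N\le e^{-cN^{1/3}},\qquad\text{and hence}\qquad G_N\ge R_N\ge cN^{1/3}.$$

This class contains the periodic version of the prior of Ref. [1], with any distribution of its scale. If a limit is singular, $Z_N$ means the joint law of the samples, and $a_N$ is computed from its absolutely continuous part.

*Proof.* The idea is that a chain cannot tell left from right, so it is unlikely to climb steadily.

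Let $p\ge2$ be a power of two, and cut the circle into the arcs $[i/p,(i+1)/p]$. Let $\chi_i$ be $+1$ on the right half of arc $i$, $-1$ on its left half, and zero elsewhere. Say that the arc *rises* if $\int\chi_iQ>0$. If $m<p$, then $Q$ is constant on each arc and none rises. So suppose $m\ge p$.

Normalize $\operatorname{Tr}T^m=1$ and set $B=T^{m/p}$, which has Schatten norm $\|B\|_p=1$. Whether an arc rises depends only on its $m/p+1$ sites. Let $A(s,s')$ be the contribution of rising paths to $B(s,s')$. Reversing a rising path gives a path that does not rise, so $A+A^*\le B$ pointwise. The self-adjoint operators
$$H_\theta=e^{i\theta}A+e^{-i\theta}A^*$$
thus have kernels bounded in modulus by $B$. Since $p$ is even, $\|H_\theta\|_p^p=\operatorname{Tr}H_\theta^p\le1$.

For $1\le k\le p$ and any monic polynomial $\wp$ of degree $k$, extracting the top Fourier coefficient gives
$$A^k=\frac1{2k+1}\sum_\theta e^{-ik\theta}\,\wp(H_\theta), \tag{4}$$
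where $e^{i\theta}$ runs over the $(2k+1)$th roots of unity. List the absolute eigenvalues of all these $H_\theta$ together as $\sigma_1\ge\sigma_2\ge\cdots$, so that $\sum_r\sigma_r^p\le2k+1$.

Given $r$, choose $\wp$ to be the monic Chebyshev polynomial for $[-\sigma_r,\sigma_r]$, which is bounded there by $2(\sigma_r/2)^k$ [5]. Then Eq. (4) writes $A^k$ as an operator of at most this norm, plus an operator of rank less than $r$. The $r$th singular value of $A^k$ is therefore at most $2(\sigma_r/2)^k$, and
$$\|A^k\|_{p/k}\le2^{1-k}(2p+1)^{k/p}. \tag{5}$$
By Hölder's inequality for traces, $l$ prescribed arcs that form $j$ runs all rise with probability at most $(2p+1)2^{j-l}$.

There is an interval on which $P'\ge c$. For large $p$ it contains $K\ge cp$ consecutive arcs. The probability that at most $K/10$ of them fail to rise is bounded by
$$(2p+1)\sum_{i\le K/10}\binom Ki2^{2i+1-K}\le(4p+2)\,2^{-0.3K}.$$

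For every set $E$ of more than $K/10$ of these arcs, $\chi_E=\sum_{i\in E}\chi_i$ satisfies $\int\chi_EP\ge2\gamma/p$, with $\gamma=\gamma(P)>0$. Let $\mathcal A$ be the event that every such $\chi_E$ has sample mean at least $\gamma/p$. If more than $K/10$ arcs fail to rise, then $\int\chi_EQ\le0$ for some $E$. Hoeffding's inequality now gives
$$P^N(\mathcal A^c)\le2^pe^{-N\gamma^2/2p^2},\qquad Z_N(\mathcal A)\le(4p+2)\,2^{-0.3K}+e^{-N\gamma^2/2p^2}.$$

The event $\mathcal A$ does not depend on the chain, so these bounds survive mixing. They also survive weak limits: $\mathcal A$ is a finite union of boxes, and each sample has a uniform marginal under $Z_N$, so the boundary of $\mathcal A$ is null. Take the largest power of two $p$ with $p^3\le N\gamma^2/4$, and use Eq. (3). ∎

What happens in higher dimensions? A transfer operator charges a fixed cost for each slab, and we now need a cost for each cell. We obtain it from the tendency of the field to align.

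Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. A functional $S$ is *submodular* if
$$S(\phi\vee\phi')+S(\phi\wedge\phi')\le S(\phi)+S(\phi'). \tag{6}$$
It is *symmetric* if it is invariant under lattice translations and signed permutations of the coordinates.

A *ferromagnetic theory* is a weight $e^{-S(\phi)}\prod_x\rho(d\phi_x)$, where $S:\mathbb R^\Lambda\to(-\infty,\infty]$ is measurable, submodular and symmetric, and $\rho$ is $\sigma$-finite. The density is $Q=e^{-\phi}/\int e^{-\phi}$. We require the weight to be either normalizable or *shift invariant*. The latter means that $\rho$ is Lebesgue measure, $S(\phi+\text{const})=S(\phi)$, and the weight is normalizable once $\phi_0$ is fixed [6].

The class contains every symmetric, normalizable or shift-invariant action of the form
$$S=\sum_{x,y}W_{x-y}(\phi_x-\phi_y)+\sum_xV(\phi_x),$$
with convex $W$'s of any range and arbitrary $V$. Examples are the free field and the anisotropic total variation, Huber and Ising priors. The class also allows field-dependent stiffness of the form $(g(\phi_x)-g(\phi_y))^2$ with $g$ increasing, and attractive many-body terms.

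**Theorem 2.** *Let $D\ge1$. In (a) and (b), $\Pi$ is any mixture of ferromagnetic theories, on lattices of any sizes.*

*(a) For small $\varepsilon$,*
$$\Pi\{\|\ln Q-\ln P\|_1<\varepsilon\}\le\exp(-c\,\varepsilon^{-D}).$$

*(b) For large $N$, $G_N\ge cN^{D/(D+2)}$. If every $R_N$ is finite, then also $e_N\ge cN^{-2/(D+2)}$ for infinitely many $N$.*

*(c) For large $N$, every shift-invariant ferromagnetic theory has $a_N\le\exp(-cN^{D/(D+2)})$. A countable mixture of such theories, with weights $\omega_j$, has*
$$R_N\ge cN^{D/(D+2)}-2\ln\sum\nolimits_j\sqrt{\omega_j}.$$

The constants do not involve $m$, so the bounds pass to continuum limits. Part (a), and with it (b), persists when $\ln Q$ converges in law in $L^1$. Part (c) persists when $Z_N$ converges almost everywhere, by Fatou's lemma.

The reason for the theorem is that a ferromagnet cannot make one smooth profile cheap without making exponentially many rough profiles nearly as cheap [7]. The following deterministic statement makes this precise. We write $f_m$ for the cell averages of $f$.

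**Lemma.** *Let $f$ be a nonconstant $C^1$ function on the torus, with range $[f_-,f_+]$. There are $c,C>0$, depending only on $f$, with the following property. Let $n\ge C$ and $m\ge Cn$ be integers, and let $I:[f_-,f_+]^\Lambda\to[0,\infty)$ be submodular and symmetric. Then there are a constant $u$ and at least $cn^D$ nonnegative functions $b_i$ with disjoint supports, each at least $c/n$ on a set of volume at least $cn^{-D}$, such that for every set $E$ of indices*
$$g_E=u+\sum_{i\in E}b_i\in[f_-,f_+]^\Lambda,\qquad I(g_E)\le C\,I(f_m). \tag{7}$$

*Proof.* Put $J=I(f_m)$.

*(i) Sorting.* Let $X$ be a random function on $\Lambda$ with finitely many possible values. For $0<s<1$, let $X^s(x)$ be the largest $v$ with $\Pr(X(x)\ge v)>s$. Any submodular functional obeys [8]
$$\int_0^1I(X^s)\,ds\le\mathbb E\,I(X). \tag{8}$$
Indeed, a list of functions can be sorted at all sites at once by repeatedly replacing a pair by its maximum and minimum. This never increases the sum of their costs. That proves Eq. (8) for rational probabilities, and the general case follows by continuity.

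Let $U(v)$ be the value of $I$ on the constant function $v$, and define the kinetic part
$$K(g)=I(g)-\int U(g(x))\,dx .$$
It is submodular, symmetric, and zero on constants. Applying Eq. (8) to a uniformly random translate of $g$ shows that $K\ge0$.

*(ii) A thin slice.* Since $\nabla f\ne0$ somewhere, the distribution of the values of $f$ dominates a multiple of Lebesgue measure on some open interval. Choose $v_0$ in that interval with $\mathrm{vol}\{f=v_0\}=0$. The indicator of $\{f>v_0\}$ has a nonzero Fourier coefficient at some $k\ne0$. Hence, for a short enough interval $H$ about $v_0$ and all large $m$,
$$\Big|m^{-D}\sum_x\mathbf 1\{f_m(x)>v\}\,e^{-2\pi ik\cdot x/m}\Big|\ge c\qquad\text{for all }v\in H. \tag{9}$$
Both $k$ and $H$ depend only on $f$.

Cut $H$ into $2n+1$ equal parts $H_0,\dots,H_{2n}$. We have $\|f-f_m\|_\infty=O(1/m)$, so when $m/n$ is large, $f_m$ takes values in each part on a set of volume at least $c/n$. Let $u_j$ minimize $U$ among the values of $f_m$ in $H_{2j}$. Then
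$$u_j-u_{j-1}\ge c/n,\qquad \sum_jU(u_j)\le Cn\int U(f_m)\le CnJ .$$

For $1\le j\le n$, define
$$g_j=(f_m\vee u_{j-1})\wedge u_j,\qquad F_j(g)=K(g)+\int U(g)\,\mathbf 1\{u_{j-1}<g<u_j\}.$$
For a constant $v$ we have $K(g\wedge v)+K(g\vee v)\le K(g)$. Iterating gives $\sum_jK(g_j)\le K(f_m)$, and so $\sum_jF_j(g_j)\le J$.

By Markov's inequality, some index $j$ satisfies all three of the following bounds. We write $g,F,u,u'$ for $g_j,F_j,u_{j-1},u_j$:
$$F(g)\le4J/n,\qquad\mathrm{vol}\{u<g<u'\}\le4/n,\qquad U(u)+U(u')\le CJ. \tag{10}$$
On $[u,u']^\Lambda$ the functional $F$ is nonnegative, submodular and symmetric. It vanishes at the constants $u$ and $u'$, and $I\le F+CJ$. So it suffices to bound $F$. Note that $F$ of a maximum or minimum of several functions is at most the sum of their costs.

*(iii) Flattening the slice.* The images of $k$ under signed permutations span $\mathbb R^D$. Choose independent images $k_1=k,k_2,\dots,k_D$, let $d$ be the modulus of their determinant, and put $y_l=k_l\cdot x/m$ modulo one. By Cramer's rule, lattice translations can shift any one $y_l$ by any multiple of $d/m$ while fixing the others.

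Write $y=y_1$. Let $X=g(\cdot-t)$, where $t\in\Lambda$ has probability $m^{-D}[1+\cos(2\pi k\cdot t/m+\theta)]$. The law of $X(x)$ then depends on $x$ only through $y$. For a suitable $\theta$, Eqs. (9) and (10) give
$$\Pr(X(x)>u)=p+\beta\cos2\pi y,\qquad\Pr(u<X(x)<u')\le8/n,$$
where $p=\mathrm{vol}\{g>u\}$ and $c\le\beta\le\min(p,1-p)$. By Eq. (8) applied to $F$, there is an $s\in[p+\beta/2,\,p+3\beta/4]$ for which $h=X^s$ has
$$F(h)\le CJ/n. \tag{11}$$

Define $y_*\in[1/9,1/6]$ by $p+\beta\cos2\pi y_*=s$. The function $h$ depends only on $y$, and
$$h=u\quad\text{for }y_*\le|y|\le\tfrac12,\qquad h=u'\quad\text{for }|y|\le y_*-w .$$
Here $w$ is chosen as a multiple of $d/m$ in $[C_1/n,2C_1/n]$, with $C_1$ a large constant. Since $n$ is large, $w$ is small.

*(iv) Ridges and grooves.* We may translate $h$ in $y$ by multiples of $w$. Call $(-y_*,y_*)$ its arc. Take one translate whose arc begins in $[0,w)$ and another whose arc ends in $(4w,5w]$. Their minimum is a ridge $r$, equal to $u'$ on $[2w,3w]$ and to $u$ outside $(0,5w)$.

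Likewise, the maximum of six translates with arcs spread through $(5w,1)$ is a groove $\bar r$. It equals $u$ on $[0,5w]$ and $u'$ on $[7w,1-2w]$. Thus $F(r)+F(\bar r)\le8F(h)$.

Let $L=\lfloor1/(7w)\rfloor$, and let $r_i,\bar r_i$ be the translates by $7wi$, for $0\le i<L$. Then $r_i\wedge\bar r_i=u$, and $\bar r_i=u'$ wherever $r_{i'}>u$ with $i'>i$. By symmetry, these functions have the same costs when evaluated at any $y_l$.

*(v) From slabs to cells.* Let $B\in[u,u']^\Lambda$ depend only on $y_1,\dots,y_{l-1}$, and evaluate the ridges and grooves at $y_l$. Any $B'\in[u,u']^\Lambda$ satisfies $(B'\vee r_i)\wedge\bar r_i=B'\wedge\bar r_i$. Two uses of submodularity therefore give
$$F(B'\wedge r_i)+F(B'\wedge\bar r_i)\le F(B')+F(r_i)+F(\bar r_i).$$
Apply this with $B'=B\wedge\bar r_0\wedge\dots\wedge\bar r_{i-1}$, for which $B'\wedge r_i=B\wedge r_i$. The sum over $i$ telescopes to
$$\sum_iF(B\wedge r_i)\le F(B)+8LF(h).$$
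The terms on the left are equal, by translation invariance. Hence
$$F(B\wedge r_i)\le F(B)/L+8F(h). \tag{12}$$

We may now put a different pattern $B_i(y_1,\dots,y_{l-1})$ in each slab:
$$F\Big(\bigvee_i(B_i\wedge r_i)\Big)\le\max_iF(B_i)+8LF(h).$$
Start with the constants $u,u'$ and apply this for $l=1,\dots,D$. We obtain all the functions $g_E$ built from the $L^D$ bumps
$$b_{(i_1,\dots,i_D)}=\bigwedge_lr_{i_l}(y_l)-u ,$$
and Eq. (11) gives $F(g_E)\le8DLF(h)\le CJ$.

The bumps have disjoint supports. Each equals $u'-u\ge c/n$ when $(y_1,\dots,y_D)$ lies in a certain half-open cube of side $w$. The possible values of $(y_1,\dots,y_D)$ lift to a lattice containing both $\mathbb Z^D$ and $w\mathbb Z^D$, so this happens on a fraction $w^D$ of the sites. ∎

To apply the lemma we need two further facts. The first is the four functions theorem [9]. It implies that if a nonnegative function of two sets of variables is *log-supermodular*, meaning that minus its logarithm obeys Eq. (6), then so is its integral over one set against a product measure.

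The second is that a nonconstant $C^1$ function $f$ obeys
$$\|f-g\|_2\ge\|f-g\|_1\ge c/m\qquad\text{for all }g\in\mathbb R^\Lambda. \tag{13}$$
To see this, integrate along a coordinate direction inside a small cube where that derivative of $f$ stays away from zero.

*Proof of Theorem 2(a).* It suffices to treat one normalizable theory. A shift-invariant theory becomes normalizable on restricting $\phi$ to $[-R,R]^\Lambda$, and the law of $Q$ converges in total variation as $R\to\infty$.

Put $f=-\ln P$ and $n=\lfloor\delta/\varepsilon\rfloor$, with $\delta$ a small constant. If $m<Cn$, the event is empty by Eq. (13). Otherwise, for real $t$ and $\lambda\ge1$, define
$$A_t(g)=\big\langle e^{-\lambda\|\phi-t-g\|_1}\big\rangle,\qquad Y_t=e^{\|f\|_\infty}\big\langle e^{-|\int\phi-t|}\big\rangle,\qquad I_t=\ln(Y_t/A_t).$$
When $g$ takes values in the range of $f$, we have
$$e^{-\|\phi-t-g\|_1}\le e^{\|f\|_\infty}e^{-|\int\phi-t|}, \tag{14}$$
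so $I_t\ge0$. The norm $\|\phi-t-g\|_1$ is jointly submodular in $(\phi,g)$, so $I_t$ is submodular. It is also symmetric, and the lemma applies.

The lemma supplies $\kappa\ge cn^D$ bumps with $\|b_i\|_1\ge c_1n^{-D-1}$, where $c_1$ depends only on $f$. We fix $\lambda=1+n^{D+1}/c_1$. For each $\phi$, the next sum factorizes over the supports of the bumps, and the triangle inequality bounds each factor by $1+e^{-1}$:
$$\sum_Ee^{-(\lambda-1)\|\phi-t-g_E\|_1}\le(1+e^{-1})^\kappa .$$
With Eq. (14) this gives $\sum_Ee^{-I_t(g_E)}\le(1+e^{-1})^\kappa$. There are $2^\kappa$ terms, so some $E$ has $I_t(g_E)\ge cn^D$. By Eq. (7), $I_t(f_m)\ge cn^D$ for every $t$. Since $\int Y_t\,dt=2e^{\|f\|_\infty}$,
$$\int A_t(f_m)\,dt\le Ce^{-cn^D}.$$

On the event in (a), $\|\phi-t_0-f\|_1<\varepsilon$ for some constant $t_0$. Averaging over cells gives the same bound for $f_m$. The last integral is therefore at least $(2/\lambda)e^{-\lambda\varepsilon}$ times the probability of the event. Since $\lambda\varepsilon\le C\delta n^D$, a small $\delta$ completes the proof. ∎

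*Proof of Theorem 2(b).* Draw $j$ samples from $P$ and then draw $Q$ from the posterior. This joint law has relative entropy exactly $R_j$ with respect to $\Pi(dQ)\,Q^j(dx)$. Its $Q$-marginal $\bar\Pi$ thus obeys $\mathrm{KL}(\bar\Pi\|\Pi)\le R_j$.

Suppose $e_j\le\eta$, with $\eta$ small. The set $\mathcal B=\{\mathrm{KL}(P\|Q)\le2\eta\}$ has $\bar\Pi(\mathcal B)\ge1/2$, so $R_j\ge-\frac12\ln\Pi(\mathcal B)-\ln2$. Pinsker's inequality gives $\int P|\ln(P/Q)|\le\mathrm{KL}+\sqrt{2\,\mathrm{KL}}$. Hence $\|\ln Q-\ln P\|_1<C\sqrt\eta$ on $\mathcal B$, and part (a) yields
$$e_j\le\eta\quad\Longrightarrow\quad R_j\ge c\,\eta^{-D/2}-\ln2. \tag{15}$$

Put $G=\max(G_N,1)$. Some $j<N$ has $e_j\le G/N$, and $R_j\le G$. Either $G\ge cN$, or Eq. (15) gives $2G\ge c(N/G)^{D/2}$. In both cases the first claim follows.

For the second claim, suppose $e_N\le\zeta N^{-2/(D+2)}$ for all large $N$. Since $R_{N+1}-R_N\le e_N$, we get $R_N\le O(1)+C\zeta N^{D/(D+2)}$. This contradicts Eq. (15) if $\zeta$ is small. ∎

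Part (c) needs a separate argument, because the average of the posterior can be accurate even when every draw from it is wild.

*Proof of Theorem 2(c).* Put $f=\sqrt P$ and $n=\lfloor N^{1/(D+2)}\rfloor$. Since $Z_N$ is a step function, $a_N=\int\sqrt{Z_N}\prod_if_m(x_i)$. If $m<Cn$, then Cauchy–Schwarz and Eq. (13) give
$$a_N\le\|f_m\|_2^N=(1-\|f-f_m\|_2^2)^{N/2}\le e^{-cn^D}.$$
So assume $m\ge Cn$.

Normalize $e^{-S}$ to have integral one when $\phi_0$ is fixed. For a vector of counts $\nu\in\{0,1,\dots\}^\Lambda$, define
$$M(\nu)=\int d\phi\,e^{-S(\phi)}\prod_x\frac{\exp(-\nu_x\phi_x-e^{-\phi_x})}{\nu_x!}.$$
The integrand is log-supermodular in $(\nu,-\phi)$, so $M$ is log-supermodular. Suppose $\nu$ counts $j\ge1$ points. Integrating over the constant mode of $\phi$ gives
$$M(\nu)=\frac{(j-1)!}{\prod_x\nu_x!}\,m^{-Dj}\,Z_j(x_1,\dots,x_j),\qquad\sum_{|\nu|=j}M(\nu)=\frac1j. \tag{16}$$
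However, $M(0)=\infty$, and we must repair this uniformly in the theory.

For sites $x\ne z$, apply log-supermodularity to the counts of $(x,y)$ and $(y,z)$. Since $Z_1=1$, this gives $Z_2(x,y)Z_2(y,z)\le2Z_3(x,y,z)$. Hence
$$\int Z_2(x,y)Z_2(y,z)\,dy\le2Z_2(x,z). \tag{17}$$
Let $\tau=e^{-n^D}$ and $\Delta=\{v\in\Lambda:Z_2(0,v)<\tau\}$.

Suppose first that $\mathrm{vol}\,\Delta\ge1/3$. Group the samples in disjoint pairs, and let $\mathcal A$ be the event that the sites of some pair differ by an element of $\Delta$. Then $P^N(\mathcal A^c)\le e^{-cN}$ and $Z_N(\mathcal A)\le N\tau$. Equation (3) gives the desired bound.

Otherwise, Eq. (17) gives $Z_2(x,z)\ge\tau^2/6$ for all $x\ne z$. Redefine $M(0)=6/\tau^2$. Now $M$ is positive, finite, and log-supermodular on every unit square, and hence log-supermodular everywhere. We also multiply $M(\nu)$ by $e^{-|\nu|/N}$. This preserves log-supermodularity and makes $\sum_{\nu\ne0}M(\nu)\le\ln(N+1)$.

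For $g$ with values in the range of $f$, let $p_g$ be the law of independent Poisson counts with means $Nm^{-D}g_x^2$. Set
$$A(g)=\sum_\nu\sqrt{M(\nu)\,p_g(\nu)},\qquad I(g)=\ln\big(N/A(g)\big).$$
The summand is log-supermodular in $(\nu,g)$, so $I$ is submodular. It is also symmetric. The term $\nu=0$ is at most $e^{-cN}$, and the other terms sum to at most $\sqrt{\ln(N+1)}$. Thus $I\ge0$ for large $N$, and the lemma applies.

We have $\sum_\nu\sqrt{p_gp_{g'}}=\exp(-N\|g-g'\|_2^2/2)$. Averaging over the $2^\kappa$ sets $E$ and applying Cauchy–Schwarz in $\nu$, we find
$$2^{-\kappa}\sum_EA(g_E)\le e^{-cN}+\sqrt{\ln(N+1)}\;\prod_i\left(\frac{1+e^{-N\|b_i\|_2^2/2}}2\right)^{1/2}.$$
Since $N\|b_i\|_2^2\ge cNn^{-D-2}\ge c$, the right side is at most $e^{-cn^D}$. So some $E$ has $I(g_E)\ge cn^D$, and Eq. (7) gives $A(f_m)\le Ne^{-cn^D}$.

Finally, keep only the terms with $|\nu|=N$ in $A(f_m)$. By Eq. (16) and $\|f_m\|_2\le1$,
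$$A(f_m)\ge a_N\left(\frac{N^Ne^{-N-1}}{N\cdot N!}\right)^{1/2}\ge\frac{a_N}{e\,N^{3/4}} .$$
This proves the bound on $a_N$. The statement about mixtures follows from Eq. (2) and the subadditivity of the square root. ∎

Can the limit be reached? It can, and the shape of the gradient energy hardly matters. Consider the shift-invariant actions
$$S_m=\sum_{\text{neighbors }x,y}W\big(m(\phi_x-\phi_y)\big),$$
mixed over $m\ge2$ with weights $\omega_m\propto m^{-3}$. Here $W$ is either any finite, convex, even, nonconstant function with $W(0)=0$, or a *hard wall*. A hard wall is zero on $[-\Gamma,\Gamma]$ and infinite outside, with $\Gamma>\max|\nabla\ln P|$.

**Theorem 3.** *For each of these priors, for small $\varepsilon$ and large $N$,*
$$-\ln\Pi\{\|\ln Q-\ln P\|_1<\varepsilon\}\asymp\varepsilon^{-D},\qquad R_N\asymp N^{D/(D+2)}.$$
*For the hard wall, also $G_N\asymp N^{D/(D+2)}$. Here the constants may depend on $W$ as well as $P$.*

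*Proof.* The lower bounds follow from Theorem 2, since $\sum\sqrt{\omega_m}<\infty$. The upper bounds use standard prior mass and entropy arguments [4].

Fix $\phi_0=-\ln P(0)$. Dropping all bonds outside a spanning tree bounds the partition function by $(C/m)^{m^D-1}$. For a small constant $\delta$, the box $|\phi_x+\ln P(x/m)|\le\delta/m$ has volume $(2\delta/m)^{m^D-1}$, and $S_m\le Cm^D$ on it. The box therefore has prior weight at least $e^{-Cm^D}$.

On the box, $\|\ln Q-\ln P\|_\infty\le C/m$, which proves the first claim. It also follows that $\mathrm{KL}(P\|Q)\le C/m^2$ there. Restricting $Z_N$ to the box and using Jensen's inequality gives $R_N\le Cm^D+CN/m^2$. Take $m\asymp N^{1/(D+2)}$.

For the hard wall, $P$ and all allowed $Q$ lie between two positive constants, so $\mathrm{KL}(P\|Q)\le C\|P-Q\|_2^2$. They also have a uniform $\varepsilon$-net of size $e^{C\varepsilon^{-D}}$. To construct it, round the values on a grid of spacing of order $\max(\varepsilon,1/m)$, using the lattice itself when $m<1/\varepsilon$, and count increments along a spanning tree.

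Given $j\ge1$ samples, set $\varepsilon=j^{-1/(D+2)}$. Let $\hat P$ minimize $\|g\|_2^2-2j^{-1}\sum_ig(x_i)$ over the net. If the samples come from $Q$, Bernstein's inequality gives
$$\Pr(\|\hat P-Q\|_2\ge t)\le e^{Cj\varepsilon^2-cjt^2}\qquad(t\ge2\varepsilon).$$
Thus $\mathbb E_Q\exp(c'j\|\hat P-Q\|_2^2)\le e^{Cj\varepsilon^2}$ for every allowed $Q$, and also for $P$.

Apply the Gibbs variational inequality to the joint law in the proof of Theorem 2(b). For a posterior draw $Q$ it gives $c'j\,\mathbb E\|\hat P-Q\|_2^2\le R_j+Cj\varepsilon^2$. Also $\mathbb E\|\hat P-P\|_2^2\le C\varepsilon^2$. Hence $e_j\le C\varepsilon^2$, and we sum over $j$. ∎

For $D=1$ and $W(t)=t^2/2$, the action $S_m$ discretizes $(\ell/2)\int(\partial_x\phi)^2$ with $\ell=m$. The choice $m\asymp N^{1/3}$ is the scale found in Ref. [1]. Theorem 1 says that no chain, however many fields it has, improves on the resulting redundancy by more than a constant factor.

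What is responsible for the limit? It is not the complexity of the target, which may be a single cosine and known in advance. Nor is it symmetry alone, since a prior spread over the translates and cubic images of $P$ has $R_N=O(\ln N)$. The cost comes from symmetry together with alignment. At resolution $\varepsilon$, a homogeneous ferromagnet that can draw one slope can draw every arrangement of about $\varepsilon^{-D}$ bumps, and it must share its probability among them. It therefore pays as much for any one smooth nonuniform density, up to a constant, as it would for an arbitrary Lipschitz function.

We have not treated higher derivative actions, nonperiodic boundaries, or nonferromagnetic theories in $D\ge2$. In $D\ge2$ our bound for the Bayes estimate also requires shift invariance and the stated condition on the mixing weights, whereas the bound for posterior draws requires neither. Within the classes considered, $\mu=1/(D+2)$ is the best possible error exponent, at any strength of the interactions.

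---

**References and notes**

[1] W. Bialek, C. G. Callan, and S. P. Strong, Phys. Rev. Lett. **77**, 4693 (1996). For $\alpha=1$ and $D\ge2$ their free field needs a cutoff. Our bounds are uniform in the cutoff.

[2] I. Nemenman and W. Bialek, Phys. Rev. E **65**, 026137 (2002). Their evidence is numerical and semiclassical.

[3] For Gaussian priors see I. Castillo, Electron. J. Stat. **2**, 1281 (2008), where lower bounds on posterior rates are derived from small prior mass. Saturation under the choice of a scale is proved by B. Szabó, A. van der Vaart, and H. van Zanten, Electron. J. Stat. **7**, 991 (2013), and by J. Rousseau and B. Szabó, Ann. Statist. **45**, 833 (2017). For non-Gaussian series priors see E. Dolera, S. Favaro, and M. Giordano, arXiv:2411.06981, and S. Agapiou, I. Castillo, and P. Egels, arXiv:2606.20480. These works use the explicit form of the prior.

[4] J. Rissanen, T. P. Speed, and B. Yu, IEEE Trans. Inform. Theory **38**, 315 (1992); Y. Yang and A. Barron, Ann. Statist. **27**, 1564 (1999). For the methods used in Theorem 3 see also S. Ghosal, J. K. Ghosh, and A. van der Vaart, Ann. Statist. **28**, 500 (2000).

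[5] The use of Chebyshev polynomials to bound the directed motion of a reversible chain is due to T. K. Carne, Bull. Sci. Math. **109**, 399 (1985). Equation (5) is a Schatten norm analogue of a consequence of Berger's power inequality for the numerical radius; see C. Pearcy, Michigan Math. J. **13**, 289 (1966). Some restriction on $m$ is needed in Theorem 1. If $m$ is odd and $T$ is the adjacency matrix of an $m$-cycle, every closed path winds once, and $q$ can encode any profile.

[6] For a shift-invariant action, dividing by $\int e^{-\phi}$ is equivalent to the delta function constraint of Ref. [1]. For other actions the two prescriptions differ, and our results concern division.

[7] A zero temperature relative is the instability of nonconstant solutions of scalar reaction–diffusion equations in convex domains with Neumann conditions: R. Casten and C. Holland, J. Differential Equations **27**, 266 (1978); H. Matano, Publ. RIMS **15**, 401 (1979). Monotonicity is used to prove strict convexity of the surface tension of a fixed model by S. Sheffield, *Random Surfaces*, Astérisque **304** (2005), and by P. Lammers and M. Tassy, arXiv:2004.15025. Here we need a quantitative bound that is uniform over models.

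[8] Equation (8) expresses the convexity of the Lovász extension. L. Lovász, in *Mathematical Programming: The State of the Art* (Springer, 1983), p. 235.

[9] R. Ahlswede and D. E. Daykin, Z. Wahrsch. Verw. Gebiete **43**, 183 (1978); S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980). Let $f_1,\dots,f_4$ be nonnegative measurable functions on a finite product of subsets of $\mathbb R$, equipped with a $\sigma$-finite product measure. If $f_1(z)f_2(z')\le f_3(z\vee z')f_4(z\wedge z')$ for all $z,z'$, then $\int f_1\int f_2\le\int f_3\int f_4$.
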